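\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\um}{u_{\max}}

\begin{document}

\title{Model Broadcast with Client-Side Priors: Approximate Separation for Any Number of Clients and Optimal Rateless Bitplane Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each round of federated learning (FL), one broadcast must update clients that differ in their channels, in the accuracy of the local models they hold, and in the accuracy they need. We characterize the least bandwidth for this task approximately, for any number $K$ of clients. We consider one round in the limit of large models, with Gaussian weights and priors, and a server that knows the quality of each prior but not the prior itself. On every memoryless broadcast channel, the task reduces to delivering independent bitplanes, of which each client knows a prefix and wants a longer prefix. The resulting digital scheme is within a distortion factor $2(K+1)$ of any joint source-channel code at the same bandwidth. With $1+\epsilon$ times the bandwidth, the factor is $2+2/\epsilon$ for all $K$. The scheme attains the same distortions for arbitrary weights and priors with the same error norms. We then find the exact capacity region of the bitplane problem on erasure, Gaussian and binary symmetric broadcast channels without feedback, for any ordering of the clients. On erasure channels the optimal code is rateless and is given by a linear program. For $L$ planes of equal size, coding each plane separately loses a bandwidth factor of $\ln L+O(1)$ in the worst case.
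\end{abstract}

\section{Introduction}

Federated learning (FL) alternates local training with a broadcast of the aggregated model \cite{mcmahan}. When a broadcast begins, each client already holds a local model that approximates the new global one. The approximation is good for a client that took part in the last round and poor for one that has missed several. Qin et al.\ \cite{qin} proposed to use these local models as decoding priors. Their server quantizes the model into bitplanes and protects each plane with a Raptor code. Their convergence bound depends on the distortion averaged over clients, so different clients may be served at different accuracies.

This design leaves two matters unsettled. \textit{First}, there is no converse against which to measure it. The underlying problem is Wyner--Ziv coding over a broadcast channel \cite{nayak}, where analog and hybrid codes can beat digital ones. To our knowledge, no bounded-gap characterization has been published for many receivers with arbitrary priors. \textit{Second}, it is unclear how the bitplanes should be coded. A client with a weak channel may hold an accurate prior and need only fine planes, while a client with a strong channel needs coarse ones. The usual layering from weak to strong receivers then does not apply. We therefore ask:

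\textit{\textbf{RQ1:} How much can any code gain over one that sends the model as bitplanes?}

\textit{\textbf{RQ2:} Which code delivers the bitplanes with the least bandwidth when priors, targets and channels all differ?}

We address both questions for a single round, as the model size grows. The server knows the accuracy of each local model, but not its value. Our contributions are the following.
\begin{itemize}
\item For Gaussian weights and priors and any memoryless broadcast channel, a digital scheme is within a distortion factor $2(K+1)$ of every code (Theorem \ref{thm1}). The factor is also at most logarithmic in the ratio of the largest to the smallest target. It becomes $2+2/\epsilon$ with a fraction $\epsilon$ of extra bandwidth.
\item The scheme needs no statistical model of the weights. Its distortion guarantee holds for every global model and all local models within the stated distances of it.
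\item For erasure, Gaussian and binary symmetric channels without feedback, we determine the capacity region of the bitplane problem for any number of clients (Theorem \ref{thm2}). This makes the bounds of Theorem \ref{thm1} explicit.
\item For erasure channels we obtain the optimal rateless code, and the worst-case loss of coding equal-size planes separately (Corollaries \ref{cor1} and \ref{cor2}).
\end{itemize}

Section II discusses earlier work and Section III sets up the two broadcast problems. Sections IV and V treat RQ1 and RQ2. Section VI compares schemes analytically, and Section VII lists what remains open. Logarithms are natural. Table \ref{tab} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{|c|l|}\hline
$K$, $d$, $L$ & Numbers of clients, weights and planes\\\hline
$\sigma_k^2=1/a_k$ & Error per weight of the prior of client $k$\\\hline
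$D_k$ & Target distortion of client $k$\\\hline
$s_k$, $t_k$ & Last known and last wanted plane\\\hline
$\ell_j$ & Size of plane $j$ in nats per weight\\\hline
$b^\star(\bD)$ & Least bandwidth over all codes\\\hline
$B(\bD)$ & Least bandwidth of the bitplane problem\\\hline
$\gamma_j$ & Weakest channel that must deliver plane $j$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Downlink coding in FL.} Digital and analog downlinks are compared in \cite{amiri}, differential coding is studied in \cite{hu}, and rateless coding with priors in \cite{qin}. These works analyze particular schemes.

\textbf{Source broadcast.} Tuncel \cite{tuncel} solved the lossless problem in which all receivers want the whole source and have side information. For the lossy problem, Nayak et al.\ \cite{nayak} and Gao and Tuncel \cite{gao} developed digital and hybrid schemes, mainly for two receivers. Yu et al.\ \cite{yu} gave inner and outer bounds, including a $K$-receiver Gaussian outer bound for priors ordered in the same way as the channels.

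The result closest to Theorem \ref{thm1} is due to Tian, Diggavi and Shamai \cite{tds}. Without side information, they showed that separation is within a distortion factor $K$ on general broadcast channels. For an unlimited number of receivers their stated factor is $4/D_{\min}$. We use their noisy copies of the source, which go back to \cite{ozarow,rfz}, and the idea of building a digital code on top of a joint one \cite{tds,tcds}. Priors add two difficulties. A prior determines no plane exactly, and the orders of priors, targets and channels are unrelated.

\textbf{Broadcast with known messages.} Two-receiver capacity regions appear in \cite{wu,kramer}. For three Gaussian receivers, approximate results are in \cite{yoo}, and most configurations are solved in \cite{asadi,sima}. The codes in \cite{asadi,sima} split messages and encode several pieces in each superposition layer, as ours do. Sima and Chen \cite{sima} also optimize their inner bound by utility functions, following \cite{tse}. On erasure channels, priority encoding \cite{pet} and expanding window fountain codes \cite{ewf} deliver layered data to receivers that start from the first layer. Our converse for Theorem \ref{thm2} builds on generalized EXIT functions \cite{gexit}, the single-crossing property \cite{gwsv}, and the convexity argument behind Mrs.\ Gerber's lemma \cite{mgl}.

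\section{System Model and Preliminaries}

\subsection{Model Broadcast with Local Priors}

The server holds $\bw\in\mathbb R^d$ and client $k$ holds $\bv_k\in\mathbb R^d$. In the \emph{Gaussian model}, the coordinates of $(\bw,\bv_k)$ are i.i.d., centered and jointly Gaussian. Each weight has variance $1/a_0$, and $\bv_k=\E[\bw\mid\bv_k]$ has error variance $\sigma_k^2=1/a_k>0$. Thus $a_k\ge a_0$, with equality for a client that has no prior. We call an inverse variance a \emph{precision}.

The downlink is a memoryless broadcast channel, possibly with an average input cost constraint. Each client has positive and finite capacity. In Section IV the channel may also give the server causal feedback, such as acknowledgments, which does not depend on the priors. All parties share a random seed $\omega$.

The server encodes $\bw$ into $n$ channel uses. Client $k$ forms $\hat\bw_k$ from $\bv_k$ and its channel output $Y_k$. For positive targets $\bD=(D_1,\dots,D_K)$, let $b^\star(\bD)$ be the infimum of all $b$ for which codes with $n\le bd$ attain
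\[
\limsup_{d\to\infty}\tfrac1d\E\|\hat\bw_k-\bw\|^2\le D_k\quad\text{for all }k.
\]

We will use one elementary estimation bound. Suppose that an estimate of a vector has mean squared error $e$ per coordinate. Suppose that we also observe the vector in independent white noise of variance $1/\delta$. Weighting the two by $1/e$ and $\delta$ gives an error $e'$ with
\begin{equation}\label{combine}
1/e'\ge 1/e+\delta .
\end{equation}

\subsection{Bitplane Broadcast}

In the \emph{bitplane problem}, the server holds independent uniform messages $W_1,\dots,W_L$, called planes, of rates $R_1,\dots,R_L$. Client $k$ knows $W_1,\dots,W_{s_k}$ and must decode $W_{s_k+1},\dots,W_{t_k}$ with vanishing error probability. The capacity region $\mathcal C$ is closed, convex, and closed under lowering rates.

Targets $\bD$ define such a problem as follows. Drop the clients with $D_k\ge\sigma_k^2$, and give each other client the precision interval $(a_k,1/D_k]$. Let $z_0<\dots<z_L$ be the distinct endpoints, and define $s_k,t_k$ by $z_{s_k}=a_k$ and $z_{t_k}=1/D_k$. Plane $j$ has size
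\begin{equation}\label{size}
\ell_j=\tfrac12\ln(z_j/z_{j-1})
\end{equation}
nats per weight if some client wants it, and size zero otherwise. A factor of four in precision thus corresponds to one bit. Set
\[
B(\bD)=\inf\{b>0:\ \bm\ell/b\in\mathcal C\},
\]
with $B(\bD)=0$ if all clients are dropped.

\section{Approximate Optimality of Bitplane Broadcast}

We compare $b^\star$ and $B$ by converting a code for either problem into a code for the other. Both conversions use the following layered form of Tuncel's decoding rule \cite{tuncel}. Write $U^s=(U_0,\dots,U_s)$.

\begin{lemma}\label{lem1}
Let $(U^L,X)$ be random variables, where $X$ specifies a transmission over $n$ channel uses that meets the cost constraint and produces outputs $Y_k$. For each $N$, let the server hold indices $(m_1,\dots,m_L)$ from countable sets, and let client $k$ hold a finite list of candidates for $(m_1,\dots,m_t)$. Suppose that, with probability tending to one, the list contains the true tuple and, for each $s<t$, at most $e^{Nr_s}$ entries whose first wrong index is in position $s+1$, where
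\[
-\infty\le r_s<I(U^t;Y_k\mid U^s).
\]
Then a random code of length $Nn$, depending only on the law of $(U^L,X)$, lets the client recover $(m_1,\dots,m_t)$ with probability tending to one as $N\to\infty$.
\end{lemma}
Appendix A contains the proof.

The next lemma provides a quantizer that turns any prior into such a list. Its codebooks are Poisson processes, as in \cite{lieg}. Here they are translation invariant, so the quantizer needs no model of $\bw$.

\begin{lemma}\label{lem2}
Fix $0=\psi_0<\psi_1<\dots<\psi_L$. There is a random quantizer $\bw\mapsto(\bq_1,\dots,\bq_L)$ with the following property for all $a,\eta>0$ and $1\le t\le L$. From $\bv$ one can compute a finite list of candidates for $(\bq_1,\dots,\bq_t)$, each with an estimate within $O(\sqrt d)$ of $\bv$. With probability tending to one, uniformly over pairs with $\|\bw-\bv\|^2\le(1+\eta)d/a$:
\begin{enumerate}
\item the true tuple is on the list, and its estimate has squared error at most $(1+2\eta)d/(a+\psi_t)$;
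\item for each $s<t$, the number of entries that begin with $(\bq_1,\dots,\bq_s)$ is at most
\[
\exp\Big(d\Big[\frac12\ln\frac{a+\psi_t}{a+\psi_s}+L\eta+o(1)\Big]\Big).
\]
\end{enumerate}
\end{lemma}
Appendix B contains the proof.

For the other direction, take an independent standard Brownian motion $\mathbf Z$ in $\mathbb R^d$ and define
\[
\bS(\theta)=(\theta-a_0)\bw+\mathbf Z(\theta-a_0),\qquad\theta\ge a_0.
\]
In the Gaussian model, $\bw$ given $\bS(\theta)$ has law $\mathcal N(\bS(\theta)/\theta,\mathbf I/\theta)$. Given $\bS(\theta)$, the earlier path is a Brownian bridge, independent of $\bw$ and of the later path. The following is a version of \cite[Lemma 1]{tds} with a prior.

\begin{lemma}\label{lem3}
If a code gives client $k$ expected distortion at most $1/(a_k+g)$ with $g>0$, then for $a_k\le\theta<\theta'$,
\begin{equation}\label{infolb}
I(\bS(\theta');Y_k\mid\bS(\theta),\omega)\ge\frac d2\int_\theta^{\theta'}\frac{g\,dx}{x(x+g)}.
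\end{equation}
\end{lemma}
Appendix C contains the proof.

The integrand is below $1/x$, which is the density in \eqref{size}. We make up the deficit either with extra bandwidth or by stretching the precision axis in one way that suits all clients. This gives the answer to RQ1.

\begin{theorem}[Approximate separation with priors]\label{thm1}
Consider the Gaussian model on any channel of Section III-A, with any priors and targets. Let
\[
\Lambda=\min\Big\{K,\ 1+\ln\frac{\max_kD_k}{\min_kD_k}\Big\}.
\]
Then, for every $\epsilon>0$,
\begin{align}
b^\star(2\bD)&\le B(\bD),\label{t1a}\\
B\big((\Lambda+1)\bD\big)&\le b^\star(\bD),\label{t1b}\\
B\big((1+1/\epsilon)\bD\big)&\le(1+\epsilon)\,b^\star(\bD).\label{t1c}
\end{align}
The scheme behind \eqref{t1a} does not need the Gaussian model. For any $b>B(\bD)$ and $\eta>0$, it attains $\|\hat\bw_k-\bw\|^2\le(2+\eta)dD_k$ with probability tending to one, uniformly over all fixed vectors with $\|\bw-\bv_k\|^2\le d\sigma_k^2$.
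\end{theorem}
Appendix D contains the proof.

Hence, if any code achieves $\bD$, the digital scheme achieves $2(\Lambda+1)\bD$ with the same limiting bandwidth. It achieves $(2+2/\epsilon)\bD$ with $1+\epsilon$ times that bandwidth. For instance, 10\% more bandwidth brings every client within $\frac12\log_222<2.3$ bits of precision of any competing code, however many clients there are.

\begin{remark}[Distortion budgets in FL]
The downlink enters the convergence bound of \cite[Theorem 1]{qin} through a term proportional to $\frac1K\sum_kD_k$. Theorem \ref{thm1} scales all targets by a common factor. In a round with given prior qualities, the digital scheme with $1+\epsilon$ times the bandwidth therefore keeps this term within a factor $2+2/\epsilon$ of its least possible value.
\end{remark}

\section{Optimal Code Design for Bitplane Broadcast}

We now compute $\mathcal C$, and hence $B$, for three families of channels without feedback.

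\subsection{Channel Families and Layers}

Each family is indexed by a quality $\gamma$, and a channel of lower quality is a degraded version of one of higher quality. We attach to each family a function $c(\gamma,u)$, $0\le u\le\um$.
\begin{itemize}
\item[(E)] Each symbol passes through a common finite-input memoryless channel of capacity $C$. It then arrives with probability $\gamma$ and is erased otherwise. Set $\um=C$ and $c(\gamma,u)=\gamma$.
\item[(G)] The input has power at most $P$ and the additive Gaussian noise has variance $1/\gamma$. Set $\um=P$ and $c(\gamma,u)=\gamma/(2+2\gamma u)$.
\item[(S)] A $\pm1$ input is flipped with probability $(1-\gamma)/2$, where $0<\gamma<1$. Set $\um=1$ and $c(\gamma,u)=\gamma\artanh(\gamma(1-u))$.
\end{itemize}

Any grid $0=u_0<\dots<u_J=\um$ defines $J$ layers with independent i.i.d.\ codebooks. In (E), layer $i$ occupies a fraction $(u_i-u_{i-1})/C$ of the time. In (G), we add Gaussian codewords of powers $u_i-u_{i-1}$. In (S), we multiply $\pm1$ codewords of means $(1-u_i)/(1-u_{i-1})$. A client that knows the layers above $i$, and treats those below as noise, can decode layer $i$ at any rate below
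\begin{equation}\label{layer}
\int_{u_{i-1}}^{u_i}c(\gamma,u)\,du,
\end{equation}
since this is the mutual information of the resulting memoryless channel.

Let $\kappa=\partial c/\partial\gamma$. In all three families,
\begin{equation}\label{tp}
\kappa(\gamma,u')/\kappa(\gamma,u)\ \text{is nonincreasing in }\gamma
\end{equation}
whenever $u<u'<\um$. In (E), $\kappa=1$. In (G), $\kappa=\frac12(1+\gamma u)^{-2}$. In (S), $\kappa=\chi(\gamma(1-u))$ with $\chi(x)=\artanh x+x/(1-x^2)$. The power series of $\chi$ has nonnegative coefficients, so $\ln\chi(e^y)$ is convex in $y$, which gives \eqref{tp}.

\subsection{Multilayer Analysis of Arbitrary Codes}

Delete the planes that nobody wants. Let $\gamma_j$ be the lowest quality among the clients that want plane $j$, and let $\Gamma=\max_j\gamma_j$. The sequence $(\gamma_j)$ need not be monotone.

A \emph{staircase} is a vector $\phi$ with $\Gamma\ge\phi_0\ge\dots\ge\phi_L=0$. With $\wedge$ and $\vee$ denoting minimum and maximum, define
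\[
x_j(\phi,u)=c(\gamma_j\wedge\phi_{j-1},u)-c(\gamma_j\wedge\phi_j,u).
\]
If $\phi_j\ge\gamma_j$, then $x_j=0$. Also $x_i\le c(\phi_{i-1},u)-c(\phi_i,u)$ for every $i$, and summing over $i>j$ gives
\begin{equation}\label{tail}
\phi_j<\gamma_j\ \Longrightarrow\ \sum_{i\ge j}x_i\le x_j+c(\phi_j,u)\le c(\gamma_j,u).
\end{equation}

The next lemma is the main step. It says that the information carried by any code is a mixture of staircases, one for each layer.

\begin{lemma}\label{lem4}
Take any code of length $n$ on (E), (G) or (S). Let $T_j=(\omega,W_1,\dots,W_j)$, and let $Y(\gamma)$ be the output at quality $\gamma$. There are staircases $\phi(u)$, nonincreasing in $u$, such that for every $j$,
\[
\tfrac1nI(W_j;Y(\gamma_j)\mid T_{j-1})=\int_0^{\um}x_j(\phi(u),u)\,du.
\]
\end{lemma}
Appendix E contains the proof.

A \emph{chain} is a sequence of planes $j_1<\dots<j_m$ with $\gamma_{j_1}>\dots>\gamma_{j_m}$. Put $\gamma_{j_{m+1}}=0$. For weights $\bm\mu\ge0$, define
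\begin{equation}\label{Phi}
\Phi_{\bm\mu}(u)=\max_{\text{chains}}\sum_{i=1}^m\mu_{j_i}\big[c(\gamma_{j_i},u)-c(\gamma_{j_{i+1}},u)\big]
\end{equation}
and $F(\phi,u)=\sum_j\mu_jx_j(\phi,u)$.

\begin{lemma}\label{lem5}
We have $\max_\phi F(\phi,u)=\Phi_{\bm\mu}(u)$. Moreover, if $\phi$ is a maximizer at $u$ and $u<u'<\um$, then some maximizer at $u'$ is at most $\phi$ in every coordinate.
\end{lemma}
Appendix F contains the proof.

\subsection{Capacity Region and Rateless Design}

Lemma \ref{lem4} gives a converse, and the second part of Lemma \ref{lem5} makes the best staircases successively decodable. Together they answer RQ2.

\begin{theorem}[Capacity of bitplane broadcast]\label{thm2}
On (E), (G) and (S), for any number of clients with any qualities and any $s_k<t_k$, the region $\mathcal C$ consists of all $\mathbf R\ge0$ such that
\begin{equation}\label{cap}
\sum_j\mu_jR_j\le\int_0^{\um}\Phi_{\bm\mu}(u)\,du\quad\text{for all }\bm\mu\ge0.
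\end{equation}
Consequently,
\begin{equation}\label{Bformula}
B(\bD)=\max_{\bm\mu\ge0,\ \bm\mu\ne0}\ \frac{\sum_j\mu_j\ell_j}{\int_0^{\um}\Phi_{\bm\mu}(u)\,du}.
\end{equation}
\end{theorem}

\begin{proof}
The weakest client that wants plane $j$ knows only earlier planes. Fano's inequality thus gives $nR_j\le I(W_j;Y(\gamma_j)\mid T_{j-1})+o(n)$. Lemmas \ref{lem4} and \ref{lem5} then yield \eqref{cap}.

For achievability, fix $\bm\mu$, a small $\eta>0$, and a uniform grid with $J$ layers. By Lemma \ref{lem5}, choose staircases $\phi^1\ge\dots\ge\phi^J$ with $\phi^i$ optimal at $u_{i-1}$. Put in layer $i$ a piece of plane $j$ of rate
\[
(1-\eta)\int_{u_{i-1}}^{u_i}x_j(\phi^i,u)\,du.
\]
The codebook of a layer is indexed jointly by all its pieces.

Each client decodes its planes in increasing order. Suppose that it knows all planes before $j$ and wants plane $j$, so that its quality is at least $\gamma_j$. All of plane $j$ lies in the layers with $\phi^i_j<\gamma_j$. Since $\phi^i_j$ is nonincreasing in $i$, these are all the layers above some index. In each of them the unknown pieces belong to planes $j,\dots,L$, and by \eqref{tail} their total rate is below \eqref{layer}. The client therefore decodes these layers from the top down and obtains plane $j$.

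As $c$ is uniformly continuous, the weighted rate tends to the right side of \eqref{cap} when $J\to\infty$ and $\eta\to0$. A closed convex set of rates that is closed under lowering rates is determined by these maxima. Formula \eqref{Bformula} follows from the definition of $B$.
\end{proof}

If $(\gamma_j)$ is nondecreasing, every chain has one element and \eqref{cap} is the classical degraded broadcast region. Longer chains express what the priors add.

For a chain $\pi$, let $x^\pi_{j_i}=\gamma_{j_i}-\gamma_{j_{i+1}}$, and let $x^\pi_j=0$ for planes outside $\pi$. On (E), the integral in \eqref{cap} is $C\max_\pi\bm\mu\cdot\mathbf x^\pi$. Linear programming duality gives the following.

\begin{corollary}\label{cor1}
On (E),
\[
B=\min\Big\{\sum_\pi\tau_\pi:\ \tau\ge0,\ \ C\sum_\pi\tau_\pi\mathbf x^\pi\ge\bm\ell\Big\}.
\]
\end{corollary}

The optimal code spends $\tau_\pi$ symbols per weight on chain $\pi$ and encodes the pieces of that chain jointly. Chains are paths in an acyclic graph on the planes, and each entry of $\mathbf x^\pi$ depends on one edge. The program can thus be written with $O(L^2)$ flow variables.

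\begin{remark}[Rateless operation]
Send the symbols in a shared random order. Consider any erasure pattern that is independent of the code and delivers at least $(\gamma+\eta)n$ symbols. With high probability the client can thin it to an i.i.d.\ pattern of rate $\gamma$. Our codes therefore work on Gilbert--Elliott links with unknown transition probabilities, as in \cite{qin}. The converses apply to any code that must work for all such patterns, because i.i.d.\ erasures are among them. Finally, scaling all qualities by a constant scales $B$ inversely. We may thus make the stream as long as we like, and each client stops when it has collected its own required number of symbols.
\end{remark}

\section{Performance Evaluation}

The comparisons in this section are analytical and assume ideal component codes.

\subsection{Separate Coding of Planes}

On (E), giving each plane its own rateless code, as in the architecture of \cite{qin}, costs $B_{\rm sep}=\sum_j\ell_j/(C\gamma_j)$.

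\begin{corollary}\label{cor2}
For $L$ planes of equal size on (E), $B_{\rm sep}\le(1+\ln L)B$. There are instances with $B_{\rm sep}=(1+\frac12+\dots+\frac1L)B$.
\end{corollary}

\begin{proof}
Let $\ell$ be the common size and $r=\ell/(CB)$. Take an optimal $\tau$, and let $\mathbf x=\mathbf x^\pi$ with probability $\tau_\pi/B$. Then $\E x_j\ge r$. Scale each coordinate down so that $\E x_j=r$. We have $\gamma_j\ge r$, and $\gamma_j\ge\sum_{i\ge j}x_i$ whenever $x_j>0$. Hence $\sum_jx_j/\gamma_j\le Q(\sum_jx_j)$, where $Q(y)=\int_0^ydy'/(y'\vee r)$ is concave. Jensen's inequality gives
\[
B_{\rm sep}/B=\sum_jr/\gamma_j\le Q(Lr)=1+\ln L.
\]

For the second claim, let client $j$ know $j-1$ planes, want all the others, and have quality $(L-j+1)/L$. The chain of all planes gives $B\le L\ell/C$, and client $L$ alone needs this much. Here $B_{\rm sep}=(L\ell/C)\sum_{i=1}^L1/i$.
\end{proof}

For $L=14$, the largest quantization level in \cite{qin}, these instances have a ratio of about $3.25$.

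\subsection{One Joint Code Is Not Enough}

Take three planes of unit size with $C=1$. Client $j$ knows the planes before $j$ and wants plane $j$, and the qualities are $(\frac23,1,\frac13)$. Separate coding costs $11/2$. One random codebook for all planes costs $9/2$, since client 1 must then decode everything. Spending $3/2$, $3/2$ and $3/4$ on the chains $(1,3)$, $(2,3)$ and $(1)$ costs $15/4$. The choice $\bm\mu=(\frac32,\frac34,\frac32)$ in \eqref{Bformula} shows that this is optimal.

\subsection{Sharpness of the Converse}

The factor $\Lambda+1\le K+1$ in \eqref{t1b} cannot in general be lowered below $K$. The standard example of uncoded transmission shows this. Take (G) with $P=1$, unit-variance weights, no priors, and noise variances $N_k=\beta^{-k}$. Uncoded transmission achieves $D_k=N_k/(1+N_k)$ with $b=1$. By the Gaussian broadcast region \cite[Eq.~(22)]{tds}, $B(\lambda\bD)\le1$ requires
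\[
\sum_{k=1}^K\frac{N_k-N_{k+1}}{\lambda D_k}\le1+N_1,\qquad N_{K+1}=0.
\]
As $\beta\to\infty$, this becomes $\lambda\ge K$. The extra bandwidth in \eqref{t1c} is therefore necessary for a factor that is independent of the clients.

\section{Conclusion}

For one round of Gaussian model broadcast, we showed that a bitplane scheme is approximately optimal on every memoryless channel, with any number of clients and any prior qualities. We also solved the bitplane problem exactly on three channel families without feedback. We did not determine $b^\star$ exactly, and our codes are random constructions without complexity guarantees. Other open problems are the bitplane region of a general degraded channel, and coding across rounds, where a client could keep symbols that it has not yet decoded.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
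\bibitem{qin} Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, ``Rateless coding for efficient model broadcast in federated learning,'' arXiv:2611.15499, 2026.
\bibitem{nayak} J. Nayak, E. Tuncel, and D. G\"und\"uz, ``Wyner--Ziv coding over broadcast channels: Digital schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{amiri} M. M. Amiri, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Convergence of federated learning over a noisy downlink,'' \emph{IEEE Trans. Wireless Commun.}, vol. 21, 2022.
\bibitem{hu} C.-H. Hu, Z. Chen, and E. G. Larsson, ``Mixed-timescale differential coding for downlink model broadcast in wireless federated learning,'' arXiv:2607.13119, 2026.
\bibitem{tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{gao} Y. Gao and E. Tuncel, ``Wyner--Ziv coding over broadcast channels: Hybrid digital/analog schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
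\bibitem{yu} L. Yu, H. Li, and W. Li, ``Distortion bounds for source broadcast problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{tds} C. Tian, S. Diggavi, and S. Shamai, ``Approximate characterizations for the Gaussian source broadcast distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:0906.3183.
\bibitem{ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
\bibitem{rfz} Z. Reznic, M. Feder, and R. Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{tcds} C. Tian, J. Chen, S. Diggavi, and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{wu} Y. Wu, ``Broadcasting when receivers know some messages a priori,'' in \emph{Proc. IEEE ISIT}, 2007.
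\bibitem{kramer} G. Kramer and S. Shamai, ``Capacity for classes of broadcast channels with receiver side information,'' in \emph{Proc. IEEE ITW}, 2007.
\bibitem{yoo} J. W. Yoo, T. Liu, and F. Xue, ``Gaussian broadcast channels with receiver message side information,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{asadi} B. Asadi, L. Ong, and S. J. Johnson, ``Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information,'' arXiv:1411.5461, 2014.
\bibitem{sima} J. Sima and W. Chen, ``Joint network and Gelfand--Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information,'' arXiv:1407.8409, 2014.
\bibitem{tse} D. N. C. Tse and S. V. Hanly, ``Multiaccess fading channels, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{pet} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
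\bibitem{ewf} D. Sejdinovi\'c, D. Vukobratovi\'c, A. Doufexi, V. \v{S}enk, and R. Piechocki, ``Expanding window fountain codes for unequal error protection,'' \emph{IEEE Trans. Commun.}, vol. 57, 2009.
\bibitem{gexit} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{mgl} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{lieg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
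\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem1}}

Draw $N$ independent copies of $U_0$. For every prefix $(m_1,\dots,m_j)$, independently draw a length-$N$ sequence coordinatewise from $P_{U_j\mid U^{j-1}}$, given the sequences of its shorter prefixes. For every full tuple, draw a sequence from $P_{X\mid U^L}$ in the same way. The server transmits the sequence of its tuple in $N$ blocks. With feedback, each $X$ is an encoding rule for its own block. For every tuple the blocks are i.i.d.\ under the random code, and the cost constraint holds.

Let $\imath_s$ be the conditional information density of $U^t$ and $Y_k$ given $U^s$. Its mean is finite because the client has finite capacity. Choose $\rho_s$ with $r_s<\rho_s<I(U^t;Y_k\mid U^s)$. The client accepts a list entry if, for every $s<t$, the sum of $\imath_s$ over its $N$ blocks exceeds $N\rho_s$. By the law of large numbers, the true tuple is accepted with probability tending to one.

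Consider an entry whose first wrong index is in position $s+1$. Its sequences at levels $s+1,\dots,t$ are conditionally independent of the output, given the true sequences up to level $s$. By a change of measure, it passes test $s$ with probability at most $e^{-N\rho_s}$. The list is independent of the codebook, so the union bound gives $\sum_se^{N(r_s-\rho_s)}\to0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem2}}

Let $\delta_j=\psi_j-\psi_{j-1}$. Take independent homogeneous Poisson processes $\Pi_j$ in $\mathbb R^d$, with intensities such that a ball of squared radius $d/\delta_j$ contains $d$ points of $\Pi_j$ on average. Let $\bq_j$ be the point of $\Pi_j$ nearest to $\bw$. The errors $\bq_j-\bw$ are independent and rotation invariant. Each satisfies $\|\bq_j-\bw\|^2\le d/\delta_j$ except with probability $e^{-d}$.

Put $\alpha_j=a+\psi_j$. For any tuple $(\bq'_1,\dots,\bq'_t)$ define estimates by
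\[
\bar\bq'_0=\bv,\qquad\bar\bq'_j=(\alpha_{j-1}\bar\bq'_{j-1}+\delta_j\bq'_j)/\alpha_j.
\]
The list consists of the tuples in $\Pi_1\times\dots\times\Pi_t$ with
\begin{equation}\label{ball}
\|\bq'_j-\bar\bq'_{j-1}\|^2\le(1+2\eta)d\Big(\frac1{\delta_j}+\frac1{\alpha_{j-1}}\Big),\quad j\le t.
\end{equation}
It is almost surely finite, and every $\bar\bq'_t$ is within $O(\sqrt d)$ of $\bv$.

For the true tuple, $\bq_j-\bw$ is rotation invariant and independent of $\bar\bq_{j-1}-\bw$. The cosine of their angle therefore has second moment $1/d$. By induction on $j$, with probability tending to one their inner product is $o(d)$ and
\[
\|\bar\bq_j-\bw\|^2\le(1+\eta+o(1))\,d/\alpha_j.
\]
Expanding $\|\bq_j-\bar\bq_{j-1}\|^2$ then gives \eqref{ball}. This proves 1).

The ball in \eqref{ball} contains on average $d\,[(1+2\eta)\alpha_j/\alpha_{j-1}]^{d/2}$ points of $\Pi_j$, and its center does not depend on $\Pi_j$. Conditionally on $\Pi_1,\dots,\Pi_s$, the expected number of entries that extend $(\bq_1,\dots,\bq_s)$ is thus at most
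\[
d^L(1+2\eta)^{Ld/2}(\alpha_t/\alpha_s)^{d/2}.
\]
By Markov's inequality, the number exceeds $d$ times this bound with probability at most $1/d$. This proves 2). \hfill$\square$

\subsection{Proof of Lemma \ref{lem3}}

The pair $(\bw,\bS(a_k)/a_k)$ has the same law as $(\bw,\bv_k)$, and the transmission does not depend on $\bv_k$. Hence $\bw$ can be estimated from $(\bS(a_k),Y_k,\omega)$ with error at most $1/(a_k+g)$. The increment $\bS(\theta)-\bS(a_k)$ is a further observation of precision $\theta-a_k$ with independent noise. By \eqref{combine} and the bridge property, the minimum mean squared error given $(\bS(\theta),Y_k,\omega)$ is at most $1/(\theta+g)$ per weight. The Gaussian maximum entropy bound, applied to the next increment, gives
\[
I(\bw;\bS(\theta')\mid\bS(\theta),Y_k,\omega)\le\frac d2\ln\frac{\theta'+g}{\theta+g}.
\]
Without $Y_k$ in the conditioning, this information equals $\frac d2\ln(\theta'/\theta)$. Since $Y_k$ is independent of $\bS$ given $(\bw,\omega)$, the chain rule shows that the left side of \eqref{infolb} is the difference of the two informations. The difference of the two logarithms is the right side. \hfill$\square$

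\subsection{Proof of Theorem \ref{thm1}}

\emph{Proof of \eqref{t1a}.} A client with $\sigma_k^2\le2D_k$ outputs $\bv_k$. Every other client has $z_{t_k}>2a_k$.

Let $B(\bD)<b'<b$. Take a bitplane code of large fixed length $n$, with rates proportional to $\bm\ell$ and above $\bm\ell/b'$. Set $U_0=\omega$ and $U_j=W_j$, and let $X$ be its transmission. By Fano's inequality, for $s_k\le s<t_k$,
\begin{equation}\label{avail}
I(U^{t_k};Y_k\mid U^s)\ge\frac n{2b'}\ln\frac{z_{t_k}}{z_s\vee a_k}.
\end{equation}
By the chain rule the left side does not decrease when $s$ is lowered, so \eqref{avail} also holds for $s<s_k$.

Quantize $\bw$ by Lemma \ref{lem2}, with $\psi_j=z_j/2$ for $j\ge1$. For all $s<t_k$,
\begin{equation}\label{need}
\frac{a_k+\psi_{t_k}}{a_k+\psi_s}\le\frac{z_{t_k}}{z_s\vee a_k}.
\end{equation}
Indeed, for $s>s_k$ the left side is at most $\psi_{t_k}/\psi_s=z_{t_k}/z_s$. For $s\le s_k$ it is at most $(a_k+z_{t_k}/2)/a_k\le z_{t_k}/a_k$.

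Send $(\bq_1,\dots,\bq_L)$ by Lemma \ref{lem1}, with $N=\lfloor bd/n\rfloor$. Since $b>b'$, inequalities \eqref{avail} and \eqref{need} verify its hypothesis for small $\eta$. With probability tending to one, client $k$ then obtains an error per weight of at most
\[
\frac{1+2\eta}{a_k+z_{t_k}/2}\le2(1+2\eta)D_k.
\]
As $\eta$ is arbitrary, this proves the statement for fixed vectors.

In the Gaussian model, $\|\bw-\bv_k\|^2\le(1+\eta)d\sigma_k^2$ with probability tending to one. Let the client output $\bv_k$ if it accepts no unique entry. Its output is then always within $O(\sqrt d)$ of $\bv_k$, so failures add $o(1)$ to the expected distortion. Letting $\eta\to0$ proves \eqref{t1a}.

\emph{Proof of \eqref{t1b}.} Let $\lambda=\Lambda+1$ and consider the bitplane problem for $\lambda\bD$. Assume that some client is not dropped. Each such client has $a_k<z_{t_k}=1/(\lambda D_k)$, and hence
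\[
1/D_k-a_k>\Lambda z_{t_k}.
\]
Let $b>b^\star(\bD)$. Because the inequality is strict, there are $\Lambda'>\Lambda$ and a code with $n\le bd$ whose distortions are at most $1/(a_k+g_k)$, where $g_k=\Lambda'z_{t_k}$.

For $0<z\le z_L$, let $\nu(z)$ be the smallest of the targets $z_{t_k}$ that is at least $z$. If $y_1<\dots<y_m$ are the distinct targets, then
\[
\int_0^{z_L}\frac{dz}{\nu(z)}=1+\sum_{i=2}^m\Big(1-\frac{y_{i-1}}{y_i}\Big)\le\Lambda,
\]
since $1-x\le\min\{1,-\ln x\}$ for $0<x<1$. We can therefore define the increasing function
\[
\theta(z)=z\Big(1-\frac1{\Lambda'}\int_0^z\frac{dy}{\nu(y)}\Big)^{-1}\ge z.
\]
For $z\le z_{t_k}$ we have $\Lambda'\nu(z)\le g_k$. So, at all but finitely many such $z$,
\[
\frac1\theta\frac{d\theta}{dz}=\frac1z\Big(1+\frac{\theta}{\Lambda'\nu(z)}\Big)\ge\frac1z\cdot\frac{\theta+g_k}{g_k}.
\]

Set $U_0=(\omega,\bS(\theta(z_0)))$ and $U_j=\bS(\theta(z_j))$, and let $X$ be the transmission of the given code. Let $s_k\le s<t_k$, so that $\theta(z_s)\ge a_k$. The bridge property, Lemma \ref{lem3} and the substitution $x=\theta(z)$ give
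\begin{equation}\label{conv}
I(U^{t_k};Y_k\mid U^s)\ge\frac d2\int_{z_s}^{z_{t_k}}\frac{dz}z=d\sum_{j=s+1}^{t_k}\ell_j.
\end{equation}

Apply Lemma \ref{lem1} to planes of $(1-\eta)Nd\ell_j$ nats. The list of client $k$ consists of all tuples that agree with the planes it knows. Thus $r_s=-\infty$ for $s<s_k$, and \eqref{conv} covers the other values of $s$. All clients decode, so $(1-\eta)\bm\ell/b\in\mathcal C$ for every $\eta\in(0,1)$. This proves \eqref{t1b}.

\emph{Proof of \eqref{t1c}.} Repeat the argument with $\lambda=1+1/\epsilon$, $g_k=z_{t_k}/\epsilon$ and $\theta(z)=z$. For $x\le z_{t_k}$ we have $g_k/(x+g_k)\ge1/(1+\epsilon)$. Hence \eqref{conv} holds with $d/(1+\epsilon)$ in place of $d$, and $\bm\ell/((1+\epsilon)b)\in\mathcal C$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem4}}

Let $f_s(\gamma)=\frac1nI(X;Y(\gamma)\mid T_s)$, so that $f_s(0)=0$. We claim that
\begin{equation}\label{deriv}
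f_s'(\gamma)=\int_0^{p_s(\gamma)}\kappa(\gamma,u)\,du,
\end{equation}
where $p_s(\gamma)\in[0,\um]$ is nonincreasing in both $s$ and $\gamma$. Since $T_L$ determines $X$, we may take $p_L=0$.

Given the claim, put $\phi_s(u)=\sup\{\gamma\le\Gamma:p_s(\gamma)>u\}$, with $\sup\emptyset=0$. These are staircases, nonincreasing in $u$. Integrating \eqref{deriv} and exchanging the integrals gives
\[
f_s(\gamma)=\int_0^{\um}c(\gamma\wedge\phi_s(u),u)\,du,\qquad\gamma\le\Gamma.
\]
The lemma follows because $\frac1nI(W_j;Y(\gamma)\mid T_{j-1})=f_{j-1}(\gamma)-f_j(\gamma)$.

It remains to prove the claim. We couple the outputs so that lower qualities are degraded versions of higher ones, and write $Y_{\sim i}$ for the outputs at all times except $i$.

\emph{Family (E).} Let $\tilde Y_i$ be the $i$-th output before erasure. Differentiating in the reception probability of each symbol gives
\[
f_s'(\gamma)=\frac1n\sum_iI(X_i;\tilde Y_i\mid Y_{\sim i}(\gamma),T_s).
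\]
The conditioning variables are independent of $\tilde Y_i$ given $X_i$. Each term is therefore at most $C$ and cannot increase when the conditioning is enlarged. Take $p_s=f_s'$.

\emph{Family (G).} Let $e_s(\gamma)$ be the minimum mean squared error per symbol of $X$ given $(Y(\gamma),T_s)$. The I-MMSE identity \cite{gsv} states that $f_s'=e_s/2$. The right side of \eqref{deriv} equals $p_s/(2+2\gamma p_s)$. So \eqref{deriv} holds with $1/p_s=1/e_s-\gamma$, and $p_s=0$ when $e_s=0$.

This $p_s$ is nonincreasing in $s$ because $e_s$ is. For $\gamma'>\gamma$, observing $Y(\gamma')$ is equivalent to observing $Y(\gamma)$ and an independent output of quality $\gamma'-\gamma$. Thus \eqref{combine} gives $1/e_s(\gamma')\ge1/e_s(\gamma)+\gamma'-\gamma$, so $p_s$ is nonincreasing in $\gamma$. Applying \eqref{combine} to the estimate $0$ gives $1/e_s(\gamma)\ge1/P+\gamma$, so $0\le p_s\le P$.

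\emph{Family (S).} Let $G_\gamma(m)=m\artanh(\gamma m)$ and $M_i(\gamma)=\E[X_i\mid Y_{\sim i}(\gamma),T_s]$. A sign with mean $y$ has entropy with derivative $-\artanh y$. Differentiating $H(Y\mid T_s)-H(Y\mid X)$ in the quality of each symbol gives
\[
f_s'(\gamma)=G_\gamma(1)-\frac1n\sum_i\E\,G_\gamma(M_i(\gamma)).
\]
Since $G_\gamma'(m)=\chi(\gamma m)$, the right side of \eqref{deriv} is $G_\gamma(1)-G_\gamma(1-p_s)$. So we define $p_s\in[0,1]$ by
\[
G_\gamma(1-p_s(\gamma))=\frac1n\sum_i\E\,G_\gamma(M_i(\gamma)).
\]
The function $G_\gamma$ is even and convex, and increasing on $[0,1]$. By Jensen's inequality, more conditioning does not decrease $\E\,G_\gamma(M_i)$. Hence $p_s$ is nonincreasing in $s$.

For $\gamma'>\gamma$, the ratio $\chi(\gamma'm)/\chi(\gamma m)$ is nondecreasing in $m>0$, because $\ln\chi(e^y)$ is convex. Thus $G_{\gamma'}\circ G_\gamma^{-1}$ is convex. Two applications of Jensen's inequality give
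\begin{align*}
G_{\gamma'}(1-p_s(\gamma'))&\ge\frac1n\sum_i\E\,G_{\gamma'}(M_i(\gamma))\\
&\ge G_{\gamma'}(1-p_s(\gamma)).
\end{align*}
Therefore $p_s(\gamma')\le p_s(\gamma)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem5}}

Given a chain, put $j_0=0$, set $\phi_s=\gamma_{j_i}$ for $j_{i-1}\le s<j_i$, and set $\phi_s=0$ for $s\ge j_m$. Then $F(\phi,u)$ is the sum in \eqref{Phi}. So $\max_\phi F\ge\Phi_{\bm\mu}$.

For $A\subseteq\{1,\dots,L\}$, let $\mathcal P_A$ be the polytope of vectors $\mathbf x\ge0$ supported in $A$ with $\sum_{i\ge j}x_i\le c(\gamma_j,u)$ for all $j\in A$. By \eqref{tail}, the vector of every staircase lies in some $\mathcal P_A$. Maximize $\bm\mu\cdot\mathbf x$ over the union of these polytopes. Choose a smallest $A$ that attains the maximum, and a maximizing vertex of $\mathcal P_A$. By minimality, all its coordinates in $A$ are positive, so all $|A|$ sum constraints are tight. If $A=\{j_1<\dots<j_m\}$, this means
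\[
x_{j_i}=c(\gamma_{j_i},u)-c(\gamma_{j_{i+1}},u)>0.
\]
Thus $A$ is a chain or is empty, and $\max_\phi F\le\Phi_{\bm\mu}$.

For the second claim, let $\beta_s(\gamma)=\mu_{s+1}\mathbf 1\{\gamma<\gamma_{s+1}\}-\mu_s\mathbf 1\{\gamma<\gamma_s\}$, where the second term is absent for $s=0$. Then
\[
F(\phi,u)=\sum_{s=0}^{L-1}\int_0^{\phi_s}\beta_s(\gamma)\kappa(\gamma,u)\,d\gamma.
\]
Let $\phi'$ be a maximizer at $u'$, and put $h(\gamma)=\sum_s\beta_s(\gamma)\mathbf 1\{\phi_s<\gamma\le\phi'_s\}$. For every $z\in[0,\Gamma]$, the vector $\phi\vee(\phi'\wedge z)$ is a staircase. Optimality of $\phi$ at $u$ gives
\[
\int_0^zh(\gamma)\kappa(\gamma,u)\,d\gamma\le0\quad\text{for all }z.
\]
The ratio in \eqref{tp} is positive, bounded and nonincreasing. By the second mean value theorem for integrals,
\[
F(\phi',u')-F(\phi\wedge\phi',u')=\int_0^\Gamma h(\gamma)\kappa(\gamma,u')\,d\gamma\le0.
\]
Hence $\phi\wedge\phi'$ is a maximizer at $u'$, and it is at most $\phi$. \hfill$\square$

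\end{document}
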